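# Sticks, Moments, Dirichlet

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the representation theorem on which Florens and Rolin (1994) base their Bayesian bootstrap. By this theorem, a Dirichlet process splits into independent components attached to the atomic and the diffuse parts of its parameter, and the second component is almost surely a stick-breaking series, on a possibly enlarged probability space. Conversely, these properties characterize the process. One integration by parts shows that the series has the Dirichlet moments. The rest follows from a product of three moments and a conditioning. The only property of the Dirichlet distribution that we use is the formula for its moments.

Key words: Dirichlet processes, stick-breaking, almost sure representation, method of moments.

AMS classification: primary 60G57; secondary 62F15, 62G05.

## 1 Introduction

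We consider the following three objects:

- a Dirichlet process $P$ on $\mathbb R^p$, with precision $\nu>0$ and an arbitrary mean probability $\Pi$;
- the mass that $P$ gives to the set $I$ of atoms of $\Pi$, together with the conditional probabilities $P(\cdot\,|I)$ and $P(\cdot\,|I^c)$;
- the stick-breaking series with parameters $(\nu,\Pi)$,

$$\sum_{k\ge1}\alpha_k\delta_{\xi_k},\qquad \alpha_k=v_k\prod_{h<k}(1-v_h),\tag{1.1}$$

where the $v_k$ are i.i.d. with the Beta distribution $B(1,\nu)$, the $\xi_k$ are i.i.d. with distribution $\Pi$, and the two sequences are independent.

The main theorem of Florens and Rolin (1994), their Theorem A.1, relates these objects, and their simulation methods rest on it. Our contribution is a simpler proof of this known theorem. It has three steps.

i) An integration by parts in $v_1$ gives a first order recurrence for the moments of the series (1.1), provided that we keep track of the location of $\xi_1$. A two-line induction solves this recurrence and produces the Dirichlet moments.

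ii) The almost sure representation follows from the representation in distribution by one conditioning. As in the original proof, the probability space may have to be enlarged.

iii) The decomposition along $I$ is a cancellation between three moments.

Section 2 recalls the definitions and compares the argument with earlier ones. Section 3 lists the cases used in Bayesian inference. The appendix contains the general theorem and its complete proof, followed by a complement showing that the enlargement cannot be avoided in general.

## 2 Dirichlet processes and their moments

### 2.1 The basic definitions

The set of probabilities on $\mathbb R^p$ carries the $\sigma$-field generated by the maps $q\mapsto q(B)$, $B$ Borel. A *partition* is always finite and Borel. Following Ferguson (1973), we write $P\sim\mathcal Di(\nu\Pi)$ when, for every partition $(B_1,\dots,B_L)$ of $\mathbb R^p$, the vector $(P(B_\ell))_\ell$ has the Dirichlet distribution with parameters

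$$a_\ell=\nu\Pi(B_\ell),\qquad \sum_\ell a_\ell=\nu .$$

Coordinates with $a_\ell=0$ vanish almost surely. The others have a density proportional to $\prod y_\ell^{a_\ell-1}$ on their simplex.

For $r\in\mathbb N^L$, put $|r|=\sum r_\ell$ and $y^r=\prod y_\ell^{r_\ell}$. Let $e_\ell$ be the $\ell$-th unit vector, and let $(a)_s=a(a+1)\cdots(a+s-1)$, with $(a)_0=1$. The moment of order $r$ of the Dirichlet distribution is a ratio of two normalizing constants:

$$\mu(r)=\frac{\prod_\ell(a_\ell)_{r_\ell}}{(\nu)_{|r|}},\qquad\text{so that}\qquad \mu(r+e_\ell)=\frac{a_\ell+r_\ell}{\nu+|r|}\,\mu(r).\tag{2.1}$$

The Beta distribution is the case $L=2$.

Besides (2.1), we use three facts of general measure theory.

**(F1)** A finite measure on $[0,1]^L$ is determined by its moments. This follows from the Weierstrass approximation theorem.

**(F2)** The distribution of a random probability $P$ is determined by those of the vectors $(P(B_\ell))_\ell$. For a given Borel set $I$, partitions finer than $\{I,I^c\}$ suffice, because any finite family of Borel sets generates such a partition together with $I$.

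**(F3)** A random element of a Polish space has a regular conditional distribution given any other random element (Kallenberg (2002), Theorem 6.3).

An *enlargement* of a probability space $(\Omega,\Pr)$ is a product $\Omega\times\Omega'$ carrying a probability whose first marginal is $\Pr$.

### 2.2 Earlier proofs

The weights in (1.1) go back to McCloskey (1965) and Patil and Taillie (1977). The series appears in Sethuraman and Tiwari (1982).

The simplest earlier proof that we know of the representation in distribution is that of Sethuraman (1994); see also Paisley (2010). Separating the first term of (1.1) gives a distributional equation, which is solved by means of three lemmas:

a) a suitable Beta-weighted combination of independent Dirichlet vectors is Dirichlet, which rests on the independence of a normalized Gamma vector from its sum;

b) the Dirichlet distribution with parameter $a$ is a mixture of those with parameters $a+e_\ell$;

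c) the equation has only one solution.

The decomposition along $I$ is usually obtained from Gamma variables as well.

Florens and Rolin (1994) go through Gamma processes and Ferguson's posterior theorem. They also refer to Rolin (1992, 1993) for a longer proof of the almost sure statement. Lee and MacEachern (2020) use the posterior theorem and self-similarity. Dello Schiavo and Lytvynov (2017) and Last (2018) obtain the distributional equation from the Mecke formula for Poisson processes. Miller (2018) derives the partition distribution of a sample from the weights in (1.1), by summing over all labellings.

We keep Sethuraman's first step, the separation of the first term, but we need none of a), b), c). No Gamma variable, Poisson process or posterior distribution appears. We do not even assume that Dirichlet processes exist.

Moment recurrences have been used before in this subject, for instance in Proposition 4.2 of Florens and Rolin (1994). The closest computation is in Section 4 of Last (2018). It starts from an integral equation in which the added atom is assumed to be a draw from the random probability, and it proceeds by a binomial expansion, Beta integrals and a summation identity. Here the integration by parts removes these sums, and the sampling property of $\xi_1$ is a conclusion.

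Our recurrence (A.3) can also be read as the stationarity equation, tested on monomials, of the exponential zig-zag process of Bouguet and Cloez (2018) on a complete graph. That process arises from Markov chains whose Dirichlet occupation laws were found, through moments, by Dietz and Sethuraman (2007). Dietz, Lippitt and Sethuraman (2019) relate these laws to stick-breaking. Finally, the conditioning in step ii) is the standard transfer argument (Kallenberg (2002), Theorem 6.10), which we write out.

## 3 Representations of prior and posterior processes

### 3.1 The prior process

Let $n_0>0$ and let $P_0$ be a probability on $\mathbb R^p$. Lemma A.1.2 and Theorem A.2 give the following description.

**Proposition 3.1** *If $P_A\sim\mathcal Di(n_0P_0)$, then, on an enlargement of the probability space, $P_A$ is almost surely equal to a series (1.1) with parameters $(n_0,P_0)$. If $P_0$ is diffuse, the $\xi_k$ are the atoms of $P_A$, drawn without replacement in proportion to their masses, and the $\alpha_k$ are these masses.* ■

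### 3.2 The sampling and posterior processes

Fix observations $x_1,\dots,x_n$, $n\geq1$, with distinct values $\tilde x_1,\dots,\tilde x_m$ and multiplicities $n_1,\dots,n_m$. When $P_0$ is diffuse, the $\tilde x_j$ are the only atoms of the posterior parameter $n_0P_0+\sum_i\delta_{x_i}$. Theorem A.1 then reads as follows.

**Proposition 3.2** *If $P_0$ is diffuse and $P_P\sim\mathcal Di(n_0P_0+\sum_i\delta_{x_i})$, then*

$$P_P=(1-\gamma)P_A+\gamma\sum_{j=1}^m\beta_j\delta_{\tilde x_j}.$$

*Here $\gamma\sim B(n,n_0)$, $P_A\sim\mathcal Di(n_0P_0)$, the vector $(\beta_j)$ is Dirichlet with parameters $(n_j)$, and these three elements are independent.* ■

The finite sum is the sampling process, that is, the Bayesian bootstrap of Rubin (1981).

## APPENDIX: The representation theorem

### 1. Statement and proof

Let $\nu>0$, let $\Pi$ be a probability on $\mathbb R^p$, and let $I$ be the countable set of its atoms. Put

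$$\nu_d=\nu\Pi(I),\quad \nu_c=\nu\Pi(I^c),\quad \Pi_d=\Pi(\cdot\,|I),\quad \Pi_c=\Pi(\cdot\,|I^c).$$

With a random probability $P$ we associate the triple

$$\gamma=P(I),\qquad P_c=P(\cdot\,|I^c),\qquad P_d=P(\cdot\,|I).$$

We set $P_d=\Pi_d$ where $\gamma=0$, and $P_c=\Pi_c$ where $\gamma=1$. If $\nu_d=0$, then $B(\nu_d,\nu_c)$ means $\delta_0$ and everything concerning $P_d$ is omitted. If $\nu_c=0$, it means $\delta_1$ and everything concerning $P_c$ is omitted.

**Theorem A.1.** *A random probability $P$ satisfies $P\sim\mathcal Di(\nu\Pi)$ if and only if the following three properties hold.*

1. *In the decomposition $P=(1-\gamma)P_c+\gamma P_d$, the elements $\gamma,P_c,P_d$ are independent, with*
$$\gamma\sim B(\nu_d,\nu_c),\qquad P_c\sim\mathcal Di(\nu_c\Pi_c),\qquad P_d\sim\mathcal Di(\nu_d\Pi_d).$$
2. *On an enlargement of the probability space, $P_c$ is almost surely equal to a series (1.1) with parameters $(\nu_c,\Pi_c)$.*
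3. *$P_d=\sum_{x\in I}\beta_x\delta_x$, and for each finite partition $\mathcal J$ of $I$ the vector $(\sum_{x\in j}\beta_x)_{j\in\mathcal J}$ is Dirichlet with parameters $(\nu_d\Pi_d(j))_{j\in\mathcal J}$.*

*More precisely, 1 is equivalent to $P\sim\mathcal Di(\nu\Pi)$, 2 is equivalent to $P_c\sim\mathcal Di(\nu_c\Pi_c)$, and 3 is equivalent to $P_d\sim\mathcal Di(\nu_d\Pi_d)$.* ■

We have corrected two misprints of the original statement, which lists $P_d$ twice in 1 and has $\nu_d\Pi(j)$ for $\nu_d\Pi_d(j)$ in 3. The enlargement is implicit in the original, whose proof draws $\xi_1$ from the process.

The proof consists of three lemmas. The first two hold for every $\Pi$, diffuse or not.

**Lemma A.1.1.** *The sum $Q$ of the series (1.1) is a $\mathcal Di(\nu\Pi)$ process. More precisely, for any partition, the vector $Y=(Q(B_\ell))_\ell$ satisfies, for all $r$ and $\ell$,*

$$E(Y^r)=\mu(r),\qquad u_\ell(r):=E\big[Y^r\,\mathbf 1(\xi_1\in B_\ell)\big]=\mu(r+e_\ell).\tag{A.1}$$

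**Proof:** The remainder $1-\sum_{k\le K}\alpha_k=\prod_{k\le K}(1-v_k)$ has expectation $(\nu/(\nu+1))^K\to0$. So $Q$ is almost surely a probability.

Let $Z$ be defined like $Y$, from the shifted sequence $(v_k,\xi_k)_{k\ge2}$. Then $Z$ has the distribution of $Y$, the elements $v_1,\xi_1,Z$ are independent, and

$$Y=v_1e_\ell+(1-v_1)Z\qquad\text{on }\{\xi_1\in B_\ell\}.$$

Fix $z\in\mathbb R^L$ and put $y=ve_\ell+(1-v)z$. Since $(1-v)\,dy/dv=e_\ell-y$, we have

$$-\frac{d}{dv}\big[(1-v)^\nu y^r\big]=(1-v)^{\nu-1}\big[(\nu+|r|)\,y^r-r_\ell\,y^{r-e_\ell}\big].\tag{A.2}$$

Here and below, a term with the factor $r_\ell$ is zero when $r_\ell=0$. The integral of the left side over $(0,1)$ is $z^r$, and $\nu(1-v)^{\nu-1}$ is the density of $v_1$. So we multiply (A.2) by $a_\ell=\nu\Pi(B_\ell)$, integrate in $v$, and average $z$ over the distribution of $Z$. This gives

$$(\nu+|r|)\,u_\ell(r)=r_\ell\,u_\ell(r-e_\ell)+a_\ell\,E(Y^r).\tag{A.3}$$

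We prove (A.1) by induction on $|r|$. It is obvious for $r=0$. For $r\ne0$, the induction hypothesis turns the first term on the right of (A.3) into $r_\ell\,\mu(r)$. Summing over $\ell$ gives

$$(\nu+|r|)\,E(Y^r)=|r|\,\mu(r)+\nu\,E(Y^r),$$

that is, $E(Y^r)=\mu(r)$. Now (A.3) reads $(\nu+|r|)\,u_\ell(r)=(r_\ell+a_\ell)\,\mu(r)$, so $u_\ell(r)=\mu(r+e_\ell)$ by (2.1).

By (F1), $Y$ is Dirichlet with parameters $(a_\ell)$. ■

**Lemma A.1.2.** *If $P\sim\mathcal Di(\nu\Pi)$, then, on an enlargement of the probability space, $P$ is almost surely equal to a series (1.1) with parameters $(\nu,\Pi)$.*

**Proof:** On an auxiliary space, take $W=(v_k,\xi_k)_{k\ge1}$ as in (1.1), and write $Q=S(W)$ for the sum of the series. By (F3), $W$ has a regular conditional distribution $\kappa(q,dw)$ given $Q=q$. Enlarge the space on which $P$ is defined by a coordinate $W^*$, using the probability $\Pr(d\omega)\,\kappa(P(\omega),dw)$.

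By Lemma A.1.1 and (F2), $P$ and $Q$ have the same distribution. Hence so do $(P,W^*)$ and $(Q,W)$. The set $\{(q,w):q=S(w)\}$ is measurable, because equality can be tested on the countably many rectangles with rational vertices. Therefore $W^*$ is distributed as $W$, and $P=S(W^*)$ almost surely. ■

**Lemma A.1.3.** *Property 1 is equivalent to $P\sim\mathcal Di(\nu\Pi)$.*

**Proof:** If $\Pi(I)$ is $0$ or $1$, either condition forces $\gamma=\Pi(I)$ almost surely, and the two conditions then coincide. So let $0<\Pi(I)<1$.

Assume property 1, and take a partition finer than $\{I,I^c\}$. We have $P(B_\ell)=\gamma P_d(B_\ell)$ for the cells in $I$, and $P(B_\ell)=(1-\gamma)P_c(B_\ell)$ for the others. Let $s$ and $t$ be the sums of the $r_\ell$ over these two groups of cells. By independence and (2.1),

$$E\prod_\ell P(B_\ell)^{r_\ell}
=\frac{(\nu_d)_s(\nu_c)_t}{(\nu)_{s+t}}\cdot
\frac{\prod_{B_\ell\subset I}(a_\ell)_{r_\ell}}{(\nu_d)_s}\cdot
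\frac{\prod_{B_\ell\subset I^c}(a_\ell)_{r_\ell}}{(\nu_c)_t}=\mu(r).$$

By (F1) and (F2), $P$ has the distribution of the process $Q$ of Lemma A.1.1. So $P\sim\mathcal Di(\nu\Pi)$.

Conversely, let $P\sim\mathcal Di(\nu\Pi)$. Take independent $\gamma',P_c',P_d'$ with the three distributions listed in property 1; they exist by Lemma A.1.1. Put $P'=(1-\gamma')P_c'+\gamma'P_d'$. Almost surely $0<\gamma'<1$ and $P_d'(I)=P_c'(I^c)=1$, so $(\gamma',P_c',P_d')$ is the triple associated with $P'$. By the first part, $P'$ has the same distribution as $P$. Their triples therefore have the same distribution, which is property 1. ■

**Proof of Theorem A.1:** The equivalence concerning 1 is Lemma A.1.3. The one concerning 2 is given by Lemmas A.1.1 and A.1.2, applied to $(\nu_c,\Pi_c)$.

For 3, both $P_d$ and $\Pi_d$ are carried by the countable set $I$. Hence $P_d=\sum_{x\in I}\beta_x\delta_x$ with $\beta_x=P_d(\{x\})$, and a partition of $\mathbb R^p$ matters only through its trace on $I$. Every finite partition of $I$ is such a trace. So 3 restates the definition of $P_d\sim\mathcal Di(\nu_d\Pi_d)$.

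In particular 1 implies 2 and 3, and the theorem is proved. ■

### 2. The enlargement of the probability space

The next result is not needed for Theorem A.1. It recovers from (A.1) the classical description of the sticks by size-biased sampling (McCloskey (1965), Patil and Taillie (1977)), and so makes the kernel $\kappa$ explicit in the diffuse case.

**Theorem A.2.** *Let $\Pi$ be diffuse, and let $P$ be almost surely equal to a series (1.1). Then $\alpha_k=P(\{\xi_k\})$ almost surely for $k\ge1$, and for $k\ge0$*

$$\xi_{k+1}\mid P,\xi_1,\dots,\xi_k\ \sim\ P\big(\cdot\,|\,\{\xi_1,\dots,\xi_k\}^c\big).\tag{A.4}$$

*In particular, $\xi_1$ is not almost surely equal to a measurable function of $P$. An enlargement is thus necessary when the underlying $\sigma$-field is generated by $P$.*

**Proof:** By (A.1), $E[Y^r\mathbf 1(\xi_1\in B_\ell)]=E[Y^rY_\ell]$ for all $r$. By (F1), the monomial $Y^r$ may be replaced by $\mathbf 1(Y\in A)$, for any Borel set $A$. Refining partitions and summing over the cells contained in a Borel set $B$, we obtain

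$$\Pr(P\in C,\ \xi_1\in B)=E[\mathbf 1(P\in C)\,P(B)]$$

for every cylinder set $C$, and hence for every measurable $C$. This is (A.4) for $k=0$.

Since $\Pi$ is diffuse, the $\xi_k$ are almost surely distinct. So $\alpha_k=P(\{\xi_k\})$, and $P_k=P(\cdot\,|\{\xi_1,\dots,\xi_k\}^c)$ is the series built from $(v_h,\xi_h)_{h>k}$. Thus $(P_k,\xi_{k+1})$ is distributed as $(P,\xi_1)$ and is independent of $(v_h,\xi_h)_{h\le k}$. Given $P_k$ and $(v_h,\xi_h)_{h\le k}$, the distribution of $\xi_{k+1}$ is therefore $P_k$. These conditioning variables and $(P,\xi_1,\dots,\xi_k)$ are almost surely measurable functions of each other, which proves (A.4).

If $\xi_1$ were a function of $P$, the case $k=0$ would give $P=\delta_{\xi_1}$ almost surely. This contradicts $P(\{\xi_1\})=v_1<1$. ■
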